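# Inference with Unobserved Personalized Covariances: A Harmonic-Mean Limit for Gaussian Confidence Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The volume that a Wald ellipsoid saves by modeling correlation is measured by a determinant. This paper asks how much of that saving any method can guarantee when each individual has a different, unobserved covariance matrix. Errors are conditionally Gaussian. The covariances are drawn independently of each other and of the covariates, from an unknown law on a known compact class that is closed under rotations. For $d\ge3$ outcomes and every sample size $n\ge2$, we determine the minimax expected volume of a confidence region for a common effect, up to constants depending on $d$ and the level. It is governed by the harmonic mean of the variance over directions. For positive definite classes, the large-sample formula is accurate within the factor $(d/(d-2))^{d/2}\le3\sqrt3$, and this factor is sharp. When all individuals share the same positive eigenvalues, the Wald volume is asymptotically attainable up to an absolute constant with two outcomes, while the loss is unbounded with three or more.

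**Keywords:** confidence regions, generalized random forest, minimax volume, multiple outcomes, personalized covariance

## 1 Introduction

The main reward for modeling correlation among treatment effects is a smaller joint confidence region. Nareklishvili (2025) measures this reward by the ratio $\sqrt{\det\Sigma_i}/\sigma_i^d$ between the volume of individual $i$'s Wald ellipsoid and that of the sphere that ignores correlation. In that paper's personalized covariance design, $\Sigma_i$ is drawn afresh for each individual, independently of the covariates. No partition of the covariate space can then recover it. We ask how much of the reward remains available, to a forest or to any other method.

Consider a tutoring program. For some students, gains in mathematics come with gains in reading. For others, they come at the expense of reading. Every student can have a thin ellipsoid while the average covariance is spherical. A forest that averages outcomes then saves no volume. A nonlinear estimator can do better, because thin ellipsoids with a common center produce a peak in the pooled density.

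We study conditionally Gaussian errors whose covariances are i.i.d., independent of the covariates, and unrestricted in orientation. Suppose first that every $\Sigma_i$ is a rotation of one positive definite matrix $\Sigma$. Let $U$ be uniform on the unit sphere, and define

$$h(\Sigma)=\Big(\mathbb E\frac1{U^\top\Sigma U}\Big)^{-1}.$$

For $d\ge3$ and large $n$, the smallest volume that can be guaranteed is that of a sphere with variance $h(\Sigma)/n$, multiplied by a number between $1$ and $(d/(d-2))^{d/2}$. Both bounds are sharp (Theorem 2). A regularized formula gives the order of the volume at every sample size, including for singular matrices (Theorem 1).

With two outcomes, the Wald volume is asymptotically attainable up to an absolute constant (Theorem 4). With more outcomes, the gain can be small even under perfect correlation. Take four outcomes and all singular covariances with average variance one. Every individual ellipsoid has volume zero, yet the minimax volume is asymptotically $64/81$ of the sphere's (Theorem 3). For $d\ge3$ and positive definite classes, the harmonic mean also governs large-sample inference on a Lipschitz conditional effect with uniform covariates (Theorem 5).

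## 2 Related Literature

Wager and Athey (2018) and Athey et al. (2019) develop inference with honest forests, and Nareklishvili (2025) studies joint Wald regions for multiple outcomes. We take forest weights as given and ask how small a valid region can be.

Chierichetti et al. (2014), Pensia et al. (2022), Compton and Valiant (2024), and Han et al. (2026) estimate a common mean under unknown individual variances. For spherical covariances and $d\ge2$, Compton and Valiant match the known-variance error up to logarithms, after omitting the smallest variance. Diakonikolas et al. (2025) allow general covariances, a fraction of them bounded, and obtain the Euclidean error up to logarithms. Maleki et al. (2026) survey the area.

Euclidean guarantees cannot detect the gain studied here. Our model allows all $\Sigma_i$ to coincide, so a confidence ball needs a radius of order $\sqrt{\lambda_{\max}(\Sigma)/n}$. A smaller region must learn its shape. Our finite-sample estimator combines the balanced-mode idea of Compton and Valiant with a choice of coordinates related to Tyler (1987).

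The large-sample analysis follows the least favorable distributions of Huber (1964) and Bickel and Collins (1983), and the adaptive estimators of Stone (1975) and Bickel (1982). For centered Gaussian mixtures, the Fisher information matrix satisfies

$$(\mathbb E\Sigma_i)^{-1}\preceq\mathcal I\preceq\mathbb E\Sigma_i^{-1}.\tag{1}$$

The left side is the Cramér–Rao bound, and the right side is Corollary 6 of Eskenazis and Gavalakis (2024). In the worst case, the left side guarantees only the sphere's volume. For $d\ge3$, we determine the least value of $\det\mathcal I$ over any compact, rotation-invariant, positive definite class within a factor bounded uniformly in $d$.

## 3 The Effect of Unobserved Covariance on Confidence Regions

Fix $\alpha\in(0,1)$, and let $\kappa$ be the volume of the ball of squared radius $\chi^2_{d,1-\alpha}$. A Wald ellipsoid with covariance $\Sigma/n$ has volume $\kappa n^{-d/2}\sqrt{\det\Sigma}$. If the $\Sigma_i$ are *observed* rotations of $\Sigma$, generalized least squares does at least this well, by Minkowski's determinant inequality.

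To compare the relevant volumes, define the power means of the directional variance,

$$M_q(\Sigma)=\big(\mathbb E(U^\top\Sigma U)^q\big)^{1/q},$$

so that $h=M_{-1}$. Write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $\Sigma$.

**Proposition 1 (Three means).** *For positive definite $\Sigma$, we have $M_1=\operatorname{tr}\Sigma/d$ and $M_{-d/2}=(\det\Sigma)^{1/d}$. If $d\ge3$ and $Z\sim N(0,I_d)$, then*

$$\frac1{h(\Sigma)}=(d-2)\,\mathbb E|\Sigma^{1/2}Z|^{-2},\qquad h(\Sigma)\asymp\frac{\sqrt{\lambda_1\lambda_2}}{1+\log(\lambda_2/\lambda_3)},\tag{2}$$

*with constants depending only on $d$.*

Proof in Appendix A.

The sphere corresponds to $q=1$ and the Wald ellipsoid to $q=-d/2$. The attainable volume will correspond to $q=-1$. The last two exponents agree exactly when $d=2$. For fixed $d\ge3$, only the three largest eigenvalues affect the order of $h$.

## 4 Estimation with Unobserved Covariance

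### 4.1 Setup and Assumptions

We work with a vector $Y_i\in\mathbb R^d$ whose conditional mean is the effect of interest, such as a matched-pair difference.

**Assumption 1 (Personalized covariance).** *The observations $(X_i,Y_i)$ are i.i.d., with*

$$Y_i=\theta(X_i)+\varepsilon_i,\qquad\varepsilon_i=\Sigma_i^{1/2}Z_i.$$

*Here $X_i$, $\Sigma_i\sim Q$, and $Z_i\sim N(0,I_d)$ are independent. The matrices $\Sigma_i$ are unobserved and $Q$ is unknown.*

**Assumption 2 (Unknown orientation).** *The law $Q$ is supported on a known compact set $\mathcal S$ of nonzero positive semidefinite matrices. This set is closed under $\Sigma\mapsto O\Sigma O^\top$ for orthogonal $O$.*

Both assumptions hold throughout. We call $\mathcal S$ positive definite if all its members are. The *orbit* of $\Sigma$ is the set of its rotations.

### 4.2 A Single Leaf

Suppose that $n$ observations share one effect $\theta\in\mathbb R^d$. Define

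$$V_n(\mathcal S)=\inf_{\mathcal C}\sup_{\theta,Q}\mathbb E\operatorname{vol}(\mathcal C).$$

The infimum is over all regions, possibly randomized, with coverage at least $1-\alpha$ for every $\theta$ and $Q$.

Our estimator uses a scale $\delta>0$, a small constant $\eta=\eta(d)$, and the functions

$$w(y)=\frac1{1+|y|^2},\qquad\psi(y)=y\,w(y).$$

Take disjoint samples $S^{tr}$ and $S^{est}$, each of size $\lfloor n/2\rfloor$. Below, $\|A\|$ is the operator norm.

1. Over $\det A=1$ and $t\in\mathbb R^d$, let $(\hat A,\hat t)$ maximize
$$L(A,t)=\|A\|^{-\eta}\sum_{i\in S^{tr}}w\big(A(Y_i-t)/\sqrt\delta\big).$$
2. Over $T=\{t:L(\hat A,t)\ge(1-3\eta)L(\hat A,\hat t)\}$, let $\hat\theta$ minimize
$$\Big|\sum_{i\in S^{est}}\psi\big(\hat A(Y_i-t)/\sqrt\delta\big)\Big|.$$
3. Report the ellipsoid $\{t:|\hat A(t-\hat\theta)|^2\le\delta\}$.

The extrema exist because $L$ is continuous and vanishes at infinity. The reported ellipsoid always has the volume of a ball of radius $\sqrt\delta$.

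**Proposition 2 (Coverage).** *Let $d\ge3$. There is a constant $K=K(d,\alpha)$ such that this ellipsoid covers $\theta$ with probability at least $1-\alpha$ whenever*

$$n\,\mathbb E\frac{\delta}{\delta+|\varepsilon_i|^2}\ge K.$$

Proof in Appendix B.

**Theorem 1 (Minimax volume in finite samples).** *Let $d\ge3$ and $n\ge2$. Let $\delta_n$ be the unique positive solution of*

$$n\delta=\max_{\Sigma\in\mathcal S}h(\Sigma+\delta I_d).$$

*There are constants $c,C>0$, depending only on $d$ and $\alpha$, such that*

$$c\,\delta_n^{d/2}\le V_n(\mathcal S)\le C\,\delta_n^{d/2}.$$

Proof in Appendix C.

The theorem imposes no bound on condition numbers, and $\mathcal S$ may change with $n$.

### 4.3 Multiple Leaves

Now let $\mathcal S$ be positive definite. Let $X_i$ be uniform on $[0,1]^p$, let $x$ be an interior point, and let $\theta(\cdot)$ be 1-Lipschitz. Split $N$ observations into two halves, using the same split for all trees. A forest assigns weights $a_i\ge0$, summing to one, to the estimation half. Write

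$$n=\Big(\sum_i a_i^2\Big)^{-1},\qquad\bar Y=\sum_i a_iY_i,\qquad\bar\theta=\sum_i a_i\theta(X_i).$$

**Assumption 3 (Honest local weights).** *The weights depend only on the training sample, the covariates, and auxiliary randomness. Moreover, $\sqrt n\max_i a_i\to0$ and $\sqrt n\sum_i a_i|X_i-x|^2\to0$ in probability.*

The ordinary forest estimate $\bar Y$ has conditional mean $\bar\theta$ and conditional covariance $\mathbb E\Sigma_i/n$. We keep its weights and change its moment function. Let $f_Q$ be the error density, and put

$$\psi_Q=-\nabla\log f_Q,\qquad\mathcal I(Q)=\mathbb E_Q\,\psi_Q(\varepsilon)\psi_Q(\varepsilon)^\top.$$

Take the $\lceil\sqrt N\rceil$ training observations nearest to $x$ and center their outcomes. Choose $\hat Q$ on $\mathcal S$ to minimize the bounded-Lipschitz distance between $f_{\hat Q}$ and the empirical law of these residuals. With $\hat{\mathcal I}=\mathcal I(\hat Q)$, define

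$$\hat\theta(x)=\bar Y+\hat{\mathcal I}^{-1}\sum_i a_i\psi_{\hat Q}(Y_i-\bar Y).\tag{3}$$

## 5 Large Sample Properties

In this section $d$ and $\mathcal S$ are fixed. When the limit exists, write

$$R(\mathcal S)=\lim_{n\to\infty}\frac{V_n(\mathcal S)}{\kappa n^{-d/2}}.$$

This is the minimax volume relative to the sphere with unit variance. The first two lemmas adapt standard efficiency arguments.

**Lemma 1.** *In the setting of Section 4.3, along any sequence of laws $Q$ and effects $\theta(\cdot)$ for which Assumption 3 holds,*

$$\sqrt n\,\hat{\mathcal I}^{1/2}\big(\hat\theta(x)-\bar\theta\big)\xrightarrow{d}N(0,I_d).$$

**Lemma 2.** *If $\mathcal S$ is positive definite, then $R(\mathcal S)=\max_Q\det\mathcal I(Q)^{-1/2}$.*

*Proofs.* See Appendix D. □

The next lemma combines Hardy's inequality with symmetric rearrangement. The method is familiar from affine Sobolev inequalities (Cianchi et al., 2009).

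**Lemma 3.** *Let $d\ge3$ and let $\mathcal S$ be positive definite. For every $Q$, $0\le\mu\le d-2$, and $\beta\ge0$,*

$$d\det\mathcal I(Q)^{1/d}\ge\mu(2d-4-\mu)\,\mathbb E|\varepsilon|^{-2}+2\beta(d-\mu)-\beta^2\,\mathbb E|\varepsilon|^2.\tag{4}$$

**Theorem 2 (The harmonic-mean limit).** *Let $d\ge3$, let $\mathcal S$ be positive definite, and put $h_*=\max_{\mathcal S}h$. Then*

$$h_*^{d/2}\le R(\mathcal S)\le\Big(\frac d{d-2}\Big)^{d/2}h_*^{d/2}.$$

*For each $d$, neither constant can be improved, even among orbits.*

*Proofs.* See Appendix E. □

By Lemmas 1 and 2, the same upper bound applies to the forest. The Wald ellipsoid of (3) has asymptotically correct coverage of $\bar\theta$ and volume at most $3\sqrt3\,\kappa(h_*/n)^{d/2}$.

For perfectly correlated outcomes, the limit can be computed exactly.

**Theorem 3 (Singular covariances).** *Let $3\le k<d$, and let $\mathcal S_k$ consist of all positive semidefinite matrices with trace $d$ and rank at most $k$. Then*

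$$R(\mathcal S_k)=\left(1+\frac{2(d-k)^2}{d^2(k-2)}\right)^{-d/2}.$$

*Proof.* See Appendix F. □

Hardy's inequality fails in the plane, so two outcomes require a different argument.

**Theorem 4 (Two outcomes).** *There is an absolute constant $C$ such that, if $\mathcal S$ is the orbit of a positive definite $2\times2$ matrix $\Sigma$, then*

$$\sqrt{\det\Sigma}\le R(\mathcal S)\le C\sqrt{\det\Sigma}.$$

*For each $d\ge3$, the ratio $R(\mathcal S)/\sqrt{\det\Sigma}$ is unbounded over positive definite orbits.*

*Proof.* See Appendix G. □

The last result concerns $\theta(x)$ itself, so it accounts for bias.

**Theorem 5 (Conditional effects).** *Let $d\ge3$, let $\mathcal S$ be positive definite, let $X_i$ be uniform on $[0,1]^p$, and let $x$ be an interior point. Consider regions that cover $\theta(x)$ with probability at least $1-\alpha$ for every $Q$ and every 1-Lipschitz $\theta(\cdot)$. For all sufficiently large $N$, their minimax expected volume lies between two positive multiples of*

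$$(h_*/N)^{d/(2+p)}.$$

*The multiples depend only on $d$, $p$, and $\alpha$.*

*Proof.* See Appendix H. □

## 6 Examples

**Equicorrelation spectrum.** Give every individual the eigenvalues $1+(d-1)\rho,1-\rho,\dots,1-\rho$, with unknown orientation. For fixed $d\ge2$, as $\rho\uparrow1$, the relative Wald volume has order $(1-\rho)^{(d-1)/2}$. By (2) and Theorems 2 and 4, $R(\mathcal S)$ has order $(1-\rho)^{d/4}$. The ordinary forest has worst-case relative volume one.

**Perfect correlation.** Let $d\ge3$ and let $\mathcal S$ be the orbit of a fixed matrix of rank $k$. Theorem 1 and (2) give

$$V_n(\mathcal S)\asymp\begin{cases}n^{-d},&k=1,\\(n\log n)^{-d/2},&k=2,\\n^{-d/2},&k\ge3.\end{cases}$$

Table 1 evaluates Theorem 3. In every column, observing the covariances would give volume zero.

*Table 1: Limiting minimax volume as a fraction of the sphere's volume.*

| $(d,k)$ | $(4,3)$ | $(5,3)$ | $(5,4)$ | $(10,3)$ | $(10,5)$ | $(10,9)$ |
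|---|---|---|---|---|---|---|
| $R(\mathcal S_k)$ | 0.790 | 0.500 | 0.907 | 0.033 | 0.463 | 0.986 |

## 7 Conclusion

For conditionally Gaussian errors with unobserved covariances of unknown orientation, the harmonic mean of the directional variance determines the attainable confidence volume for three or more outcomes. This volume can be arbitrarily smaller than that of an ordinary forest and arbitrarily larger than that of an individual Wald ellipsoid.

The lower bounds rely on unrestricted orientation, and prior knowledge of the eigenvectors can permit smaller regions. We have not determined the finite-sample minimax volume for two outcomes, and we make no claim that the estimators can be computed efficiently.

## A Proposition 1

*Proof.* The formula for $M_1$ follows from $\mathbb EUU^\top=I_d/d$. Computing the volume of $\{y:y^\top\Sigma y\le1\}$ in polar coordinates gives $\mathbb E(U^\top\Sigma U)^{-d/2}=(\det\Sigma)^{-1/2}$.

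Write $Z=|Z|U$ with independent factors. Since $\mathbb E|Z|^{-2}=1/(d-2)$, the identity in (2) follows. Moreover,

$$\mathbb E|\Sigma^{1/2}Z|^{-2}=\int_0^\infty\prod_j(1+2u\lambda_j)^{-1/2}du\asymp\int_0^\infty\prod_j\min\{1,(u\lambda_j)^{-1/2}\}\,du.$$

Multiply the last integral by $\sqrt{\lambda_1\lambda_2}$. The range $u\le1/\lambda_2$ contributes between $1$ and $2$. The range $1/\lambda_2\le u\le1/\lambda_3$ contributes $\log(\lambda_2/\lambda_3)$. The rest contributes at most $2$. □

## B Proposition 2

*Proof.* By translation and scaling, take $\theta=0$ and $\delta=1$. Let $m=\lfloor n/2\rfloor$ and $\eta\le1/5$. Put

$$\bar L(A,t)=\mathbb EL(A,t),\qquad\Phi=\sup_{A,t}\bar L(A,t).$$

Since $\|A\|\ge1$ and $m\ge n/3$, we have $K/3\le\Phi\le m$.

We use Anderson's (1955) inequality in the following form. If $\xi$ is a centered Gaussian vector and $G$ is a bounded continuous decreasing function of $|y|$, then $\mathbb EG(\xi-su)$ is nonincreasing in $s\ge0$. Conditioning on the covariance extends this to $\xi=A\varepsilon$.

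**Step 1: the variance decays away from the center.** We show that

$$m\,\mathbb Ew(A\varepsilon-u)^2\le C\|A\|^\eta\Phi\,(1+|u|)^{-1/6}.\tag{5}$$

For $|u|\le1$, this follows from $w^2\le w$. Otherwise put $r=|u|$, and write $y=(y_1,y_\perp)$ with $y_1$ the coordinate along $u$. Then

$$\int_0^1w(y-su)^2\,ds\le\frac{8}{r\,(1+y_1^2/r^2+|y_\perp|^2)}.\tag{6}$$

If $|y_1|\le2r$, integration over the whole line gives the bound $\frac\pi{2r}(1+|y_\perp|^2)^{-3/2}$, which implies (6). If $|y_1|>2r$, then $w(y-su)\le\min\{r^{-2},4w(y)\}$, which also implies (6).

Let $By=r^{1/d}(y_1/r,y_\perp)$. Then $\det B=1$ and $\|B\|=r^{1/d}$, and the right side of (6) is at most $8r^{2/d-1}w(By)$. Anderson's inequality gives

$$m\,\mathbb Ew(A\varepsilon-u)^2\le8r^{2/d-1}m\,\mathbb Ew(BA\varepsilon)\le8r^{(2+\eta)/d-1}\|A\|^\eta\Phi.$$

The exponent of $r$ is at most $-1/6$ because $d\ge3$. This proves (5).

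**Step 2: uniform concentration.** Let $G$ be $w$ or an entry of $\nabla\psi=wI_d-2w^2yy^\top$. In each case, $|G|\le w$ and $|\nabla G(y)|\le C(1+|y|)^{-3}$. We claim that, in both halves of the sample and for all such $G$,

$$\Big|\sum_iG(A\varepsilon_i-u)-m\,\mathbb EG(A\varepsilon-u)\Big|\le\eta\|A\|^\eta\Phi\quad\text{for all }A,u,\tag{7}$$

with probability at least $1-\alpha/2$, provided $K$ is large in terms of $d,\eta,\alpha$.

Bennett's (1962) inequality implies that a sum of independent centered variables bounded by $2$, with total variance at most $v$, exceeds $z$ in absolute value with probability at most $2\exp\{-\frac z4\log(1+2z/v)\}$. Take $z=\eta\|A\|^\eta\Phi/3$ and use (5). At a fixed pair $(A,u)$, the failure probability is at most

$$2\big(2+2|u|\big)^{-c\|A\|^\eta\Phi},\qquad c=c(d,\eta)>0.\tag{8}$$

Divide the pairs into blocks $2^j\le\|A\|<2^{j+1}$ and $2^l\le1+|u|<2^{l+1}$, for $j,l\ge0$. Fix $\zeta\le1/4$. In each block choose a net of mesh $\zeta2^{-(j+1)d-l-2}$ for the distance $\|A-A'\|+|u-u'|$. It can be chosen with at most $(2^{j+l+1}/\zeta)^C$ points. By (8), the probability of a failure at any net point is at most

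$$C\sum_{j,l\ge0}(2^{j+l+1}/\zeta)^C\,2^{-c(l+1)2^{\eta j}\Phi}.$$

This tends to zero as $\Phi\to\infty$.

Let $(A',u')$ be the net point near $(A,u)$. Since $\|A'^{-1}\|\le\|A'\|^{d-1}$, we can write

$$Ay-u=B(A'y-u')+b,\qquad\|B-I_d\|\le\zeta,\quad|b|\le\zeta.$$

The gradient bound gives $|G(Bz+b)-G(z)|\le C\zeta w(z)$. When no net point fails, the sum of $w(A'\varepsilon_i-u')$ plus its expectation is at most $3\|A'\|^\eta\Phi$. The left side of (7) is therefore at most $(\eta/3+3C\zeta)\,2^\eta\|A\|^\eta\Phi$. Choosing $\zeta$ small proves the claim.

**Step 3: a near-maximizer has curvature in every direction.** Suppose that $\bar L(A,t)\ge(1-5\eta)\Phi$. Put $\xi=A(\varepsilon-t)$ and $\mathsf E=m\|A\|^{-\eta}\mathbb E$. For a unit vector $v$, define

$$\Gamma=vv^\top-I_d/d,\qquad k(r)=\mathsf E\,w(e^{r\Gamma}\xi).$$

Since $\det e^{r\Gamma}=1$ and $\|\Gamma\|\le1$, the definition of $\Phi$ gives $k(r)\le e^{\eta|r|}\Phi$. Also $k(0)\ge(1-5\eta)\Phi$, and differentiation gives $|k''|\le12k$. Taylor's formula at $r=\pm\sqrt\eta$ now yields $|k'(0)|\le C\sqrt\eta\,\Phi$. Because

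$$k'(0)=-2\,\mathsf E\big[w(\xi)^2\big((v^\top\xi)^2-|\xi|^2/d\big)\big],$$

we obtain

$$\mathsf E\,v^\top\nabla\psi(\xi)v=\mathsf E\Big[w(\xi)-\frac2d\,w(\xi)^2|\xi|^2\Big]+k'(0)\ge\Big(1-\frac2d\Big)(1-5\eta)\Phi-C\sqrt\eta\,\Phi.$$

On (7), replacing $\mathsf E$ by its estimation-sample counterpart costs at most $d\eta\Phi$. Fix $\eta=\eta(d)$ small enough that

$$\|A\|^{-\eta}\sum_{i\in S^{est}}\nabla\psi\big(A(\varepsilon_i-t)\big)\succeq\frac\Phi5I_d.\tag{9}$$

**Step 4: coverage.** Work on (7). Then $L(\hat A,\hat t)\ge(1-\eta)\Phi$. Anderson's inequality gives

$$L(\hat A,0)\ge L(\hat A,\hat t)-2\eta\Phi\ge(1-3\eta)L(\hat A,\hat t),$$

so $0\in T$. Every $t\in T$ satisfies $\bar L(\hat A,t)\ge(1-5\eta)\Phi$. By Anderson's inequality again, so does every point between $0$ and $t$. Hence (9) holds along the segment from $0$ to $\hat\theta$.

Let $\Psi(t)=\|\hat A\|^{-\eta}\sum_{i\in S^{est}}\psi(\hat A(\varepsilon_i-t))$. Integrating (9) and using $|\Psi(\hat\theta)|\le|\Psi(0)|$ gives

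$$\frac\Phi5|\hat A\hat\theta|^2\le\big\langle\Psi(0)-\Psi(\hat\theta),\hat A\hat\theta\big\rangle\le2|\Psi(0)|\,|\hat A\hat\theta|.$$

Given the training sample, $\Psi(0)$ has mean zero by symmetry. Its second moment is at most $\Phi$, because $|\psi|^2\le w$. Therefore

$$\mathbb P(|\hat A\hat\theta|>1)\le\alpha/2+100/\Phi\le\alpha$$

for large $K$. □

## C Theorem 1

*Proof.* Define

$$g_\Sigma(\delta)=\mathbb E\frac\delta{\delta+U^\top\Sigma U}=\frac\delta{h(\Sigma+\delta I_d)},\qquad\phi_\Sigma(\delta)=\mathbb E\frac\delta{\delta+|\Sigma^{1/2}Z|^2}.$$

By compactness, $\min_{\mathcal S}g_\Sigma$ is continuous and strictly increasing from $0$ to $1$. Thus $\delta_n$, the point where it equals $1/n$, is well defined. Jensen's inequality in $|Z|^2$ and the bound $\mathbb E\max(1,|Z|^{-2})\le2$ give

$$g_\Sigma/d\le\phi_\Sigma\le2g_\Sigma.$$

**A growth bound.** If $M\ge1$ and $M\delta\le\lambda_1$, then

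$$g_\Sigma(\delta)\le C_dM^{-1/2}g_\Sigma(M\delta),\qquad C_d=2d(d+3).\tag{10}$$

To see this, write

$$\phi_\Sigma(\delta)=\int_0^\infty e^{-u}\prod_j(1+2u\lambda_j/\delta)^{-1/2}du.$$

For $u\ge M\delta/(2\lambda_1)$, the integrand is at most $\sqrt{2/M}$ times the integrand for $M\delta$. The remaining range contributes at most $\sqrt M\delta/\lambda_1$. Jensen's inequality gives $\phi_\Sigma(M\delta)\ge M\delta/((d+1)\lambda_1)$. Hence $\phi_\Sigma(\delta)\le(d+3)M^{-1/2}\phi_\Sigma(M\delta)$, and (10) follows.

**Upper bound.** Take $\sqrt M=2dKC_d$ and $\delta=M\delta_n$. By (10), each $\Sigma\in\mathcal S$ satisfies one of two conditions:

- $\lambda_1<\delta$, in which case $g_\Sigma(\delta)\ge1/2$;
- $g_\Sigma(\delta)\ge2dK/n$.

If $n\ge2dK$, both conditions give $n\phi_\Sigma(\delta)\ge K$, and Proposition 2 applies. If $n<2dK$, the second is impossible. Markov's inequality then shows that the ball around $Y_1$ of squared radius $d\delta/\alpha$ has the required coverage.

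**Lower bound.** Choose $\Sigma$ with $g_\Sigma(\delta_n)=1/n$, and let $Q$ be the law of a uniformly random rotation of $\Sigma$. Then

$$\varepsilon_i\overset d=s_iZ_i,\qquad s_i^2=U_i^\top\Sigma U_i,\tag{11}$$

with $U_i$ and $Z_i$ independent. Indeed, both sides are rotation invariant and their norms have the same law. Generate the data in this way and reveal the $s_i$.

Since $g_\Sigma(\delta_n)\le1/2$, we have $\delta_n\le\lambda_1$. By (10), there is a constant $M'=M'(d,\alpha)$ such that $\delta'=\delta_n/M'$ satisfies $ng_\Sigma(\delta')\le(1-\alpha)/4$. Outside an event of probability at most $(1-\alpha)/2$,

$$\sum_i\frac{\delta'}{\delta'+s_i^2}\le\frac12.$$

This forces every $s_i^2\ge\delta'$, and hence $\sum_i s_i^{-2}\le1/\delta'$.

Give $\theta$ the prior $N(0,\delta'I_d)$. On the event just described, the posterior is normal with precision at most $2/\delta'$. Its density is therefore at most $(\pi\delta')^{-d/2}$. Every valid region satisfies

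$$1-\alpha\le\frac{1-\alpha}2+(\pi\delta')^{-d/2}\,\mathbb E\operatorname{vol}(\mathcal C),$$

which proves the lower bound. □

## D Lemmas 1 and 2

*Proof of Lemma 1.* The eigenvalues in $\mathcal S$ are bounded above and away from zero. Differentiating the mixture shows that $f_Q\le Ce^{-c|y|^2}$, and that $\psi_Q$ and its first two derivatives are bounded by $C(1+|y|)^3$, uniformly in $Q$. At each $y$, these quantities are continuous under weak convergence of $Q$. Hence $\mathcal I(Q)=\mathbb E_Q\nabla\psi_Q$ is continuous on the compact set of laws on $\mathcal S$.

It suffices to consider subsequences along which the true mixing law converges to some $Q$. The residuals used for $\hat Q$ differ from the errors by a uniformly vanishing amount. Their empirical law, and therefore $f_{\hat Q}$, converges weakly in probability to $f_Q$.

Condition on the training sample, the covariates, and the auxiliary randomness. It is enough to treat deterministic weights and $\hat Q$ that satisfy these limits and those of Assumption 3. Every limit point of $\hat Q$ gives the density $f_Q$. Write $\hat\psi=\psi_{\hat Q}$ and $\mathcal I=\mathcal I(Q)$. Dominated convergence shows that $\hat{\mathcal I}$, $\mathbb E\nabla\hat\psi(\varepsilon)$, and $\mathbb E\hat\psi(\varepsilon)\hat\psi(\varepsilon)^\top$ all tend to $\mathcal I$. Also $n\to\infty$, because $1/n\le\max_i a_i$.

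Put $b_i=\theta(X_i)-\bar\theta$ and $\bar\varepsilon=\sum_i a_i\varepsilon_i$. The $b_i$ are bounded, and

$$\sum_i a_ib_i=0,\qquad\sum_i a_i|b_i|^2=o(n^{-1/2}),\qquad\sum_i a_i^2|b_i|^2=o(n^{-1}).$$

Taylor's formula gives

$$\sum_i a_i\hat\psi(Y_i-\bar Y)=\sum_i a_i\hat\psi(\varepsilon_i)+\sum_i a_i\nabla\hat\psi(\varepsilon_i)(b_i-\bar\varepsilon)+O_p\Big(\sum_i a_i|b_i|^2+\frac1n\Big).$$

The term containing $b_i$ has mean zero and variance $o(1/n)$. The term containing $\bar\varepsilon$ equals $-\mathcal I\bar\varepsilon+o_p(n^{-1/2})$. Consequently,

$$\hat\theta(x)-\bar\theta=\mathcal I^{-1}\sum_i a_i\hat\psi(\varepsilon_i)+o_p(n^{-1/2}).$$

The summands are centered because $\hat\psi$ is odd. Lyapunov's theorem applies since $\sum_i(\sqrt n\,a_i)^3\le\sqrt n\max_i a_i\to0$. □

*Proof of Lemma 2.* For the upper bound, estimate $Q$ from $\lceil\sqrt n\rceil$ held-out observations and weight the rest equally. The preceding proof applies with $b_i=0$. For any $\alpha'<\alpha$, the Wald ellipsoid of level $1-\alpha'$ thus has coverage at least $1-\alpha$, uniformly, for large $n$. Its volume is proportional to $\det\mathcal I(\hat Q)^{-1/2}$. Letting $\alpha'\uparrow\alpha$ gives the bound.

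For the lower bound, fix $Q$ and give $\theta$ a standard normal prior. We use the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). It requires differentiability in quadratic mean, nonsingular information, and uniformly consistent tests against separated alternatives. These hold when $\sqrt{f_Q}\in H^1(\mathbb R^d)$ and the errors have finite variance, with tests based on the sample mean. Its conclusion is that the posterior density $\pi_n$ is within $o_p(1)$, in $L^1$, of a normal density with covariance $(n\mathcal I)^{-1}$.

The central $1-\alpha$ ellipsoid of that normal law has volume $v_n=\kappa n^{-d/2}\det\mathcal I^{-1/2}$. Let $z_n$ be the normal density on its boundary. The product $z_nv_n$ is a positive constant. For a valid region, bounded convergence gives

$$1-\alpha\le z_n\mathbb E\operatorname{vol}(\mathcal C)+\mathbb E\int(\pi_n-z_n)_+=z_n\mathbb E\operatorname{vol}(\mathcal C)+1-\alpha-z_nv_n+o(1).$$

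Thus $\mathbb E\operatorname{vol}(\mathcal C)\ge(1-o(1))v_n$. □

## E Lemma 3 and Theorem 2

*Proof of Lemma 3.* Let $B$ be the multiple of $\mathcal I^{1/2}$ with determinant one. The information matrix of $B\varepsilon$ has trace $d\det\mathcal I^{1/d}$. The densities of $\varepsilon$ and $B\varepsilon$ have the same symmetric decreasing rearrangement $f^*$. Put $u=\sqrt{f^*}$.

Rearrangement does not increase the Dirichlet integral and does not decrease the mass of any centered ball (Lieb and Loss, 2001, Lemma 7.17 and Theorem 3.4). Therefore

$$4\int|\nabla u|^2\le d\det\mathcal I^{1/d},\qquad\int\frac{u^2}{|y|^2}\ge\mathbb E|\varepsilon|^{-2},\qquad\int|y|^2u^2\le\mathbb E|\varepsilon|^2.$$

Let $F(y)=(\mu|y|^{-2}+\beta)y$. Expanding $\int|2\nabla u+Fu|^2\ge0$ and integrating by parts gives

$$4\int|\nabla u|^2\ge\int(2\operatorname{div}F-|F|^2)u^2=\int\Big(\frac{\mu(2d-4-\mu)}{|y|^2}+2\beta(d-\mu)-\beta^2|y|^2\Big)u^2.$$

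For $d\ge3$, this calculation is valid for smooth compactly supported $u$. It extends by approximation and Fatou's lemma to $u\in H^1$ with $\int|y|^2u^2<\infty$. Combining the two displays proves (4). □

*Proof of Theorem 2.* Take $\mu=d-2$ and $\beta=0$ in (4). By (2), every $Q$ satisfies

$$d\det\mathcal I(Q)^{1/d}\ge(d-2)^2\,\mathbb E|\varepsilon|^{-2}\ge(d-2)/h_*.$$

Conversely, uniformly rotate a matrix that attains $h_*$. Applying (1) to the representation (11) gives $\mathcal I\preceq I_d/h_*$. Lemma 2 now yields both bounds.

The lower bound is attained by $\mathcal S=\{I_d\}$. For the upper bound, uniformly rotate $\Sigma=\operatorname{diag}(1,1,\lambda,\dots,\lambda)$, with $\lambda<1$. Then $|\varepsilon|^2$ has the law of $\chi_2^2+\lambda W$, where $W\sim\chi^2_{d-2}$ is independent. Its density at $t$ is

$$\tfrac12e^{-t/2}\,\mathbb E\big[e^{\lambda W/2}1\{\lambda W\le t\}\big].$$

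Hence $f_Q(y)=r^{2-d}e^{-r^2/2}H(r)$, where $r=|y|$ and $H$ is nondecreasing. By (11), $f_Q$ decreases in $r$. It follows that $0\le-\partial_r\log f_Q\le(d-2)/r+r$, and so

$$d\det\mathcal I^{1/d}=\operatorname{tr}\mathcal I\le\frac{d-2}{h(\Sigma)}+3d.$$

By (2), $h(\Sigma)\to0$ as $\lambda\to0$. The upper constant is therefore approached. □

## F Theorem 3

*Proof.* Put $\mu=d-k$, $\beta=k/d$, and

$$J=\frac kd\Big(\frac{(d-k)^2}{k-2}+2d-k\Big)=d\Big(1+\frac{2(d-k)^2}{d^2(k-2)}\Big).$$

For the lower bound, let $\Sigma_i$ be $d/k$ times a uniformly random projection of rank $k$. Then $|\varepsilon|^2\sim(d/k)\chi_k^2$, and

$$f_Q(y)\propto|y|^{-\mu}e^{-\beta|y|^2/2}.$$

Its score is the field $F$ of Appendix E. Since $k\ge3$, we have $\sqrt{f_Q}\in H^1$ and $\operatorname{tr}\mathcal I=\mathbb E|F(\varepsilon)|^2=J$. By symmetry, $\mathcal I=(J/d)I_d$. The lower-bound argument of Lemma 2 applies and gives $(J/d)^{-d/2}$.

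For the upper bound, add independent $N(0,\nu I_d)$ noise to each observation. The new class $\mathcal S_k+\nu I_d$ is positive definite, and its errors satisfy $\mathbb E|\varepsilon|^2=d(1+\nu)$. The expression

$$\mathbb E\Big(\sum_{j\le k}\lambda_jZ_j^2+\nu|Z|^2\Big)^{-1}$$

is convex and symmetric in $(\lambda_1,\dots,\lambda_k)$. Subject to $\sum_j\lambda_j=d$, it is smallest at $\lambda_j=d/k$. That minimum increases to $k/(d(k-2))$ as $\nu\downarrow0$. Thus (4) gives, uniformly in $Q$,

$$d\det\mathcal I^{1/d}\ge\frac{k(d-k)(d+k-4)}{d(k-2)}+\frac{k^2}d-o(1)=J-o(1).$$

Apply Lemma 2 and let $\nu\downarrow0$. □

## G Theorem 4

*Proof.* A point mass $Q$ gives the lower bound. For the upper bound, scale so that $\lambda_2=1$. Fix $Q$ and rotate coordinates so that $\mathcal I(Q)$ is diagonal. Write

$$f_Q=f_0\,\varphi,\qquad f_0=\frac1{2\pi\sqrt{\det\Sigma}},\qquad\varphi(y)=\mathbb E\exp\big(-\tfrac12y^\top\Sigma_i^{-1}y\big).$$

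The function $\varphi$ is 1-Lipschitz and decreases from $1$ to $0$ along each ray. It is the characteristic function of $\xi=\Sigma_i^{-1/2}Z_i$. Therefore

$$D(y)=\sqrt{1-\varphi(y)}=2^{-1/2}\big\|1-e^{\mathrm i\,y^\top\xi}\big\|_{L^2}$$

is even and subadditive.

Since $\operatorname{tr}\Sigma_i^{-1}\ge1$, we may exchange the axes so that $(\Sigma_i^{-1})_{22}\ge1/2$ with probability at least $1/2$. Then

$$D(0,3)^2\ge\tfrac12(1-e^{-9/4})\ge\tfrac49.$$

Define $\ell>0$ by $\varphi(\ell,0)=15/16$.

For $|y_2|\le1/64$, the Lipschitz bound gives $\varphi(0,y_2)-\varphi(\ell,y_2)\ge1/32$. Apply the Cauchy–Schwarz inequality on these horizontal segments and use $\varphi\le1$:

$$\mathcal I_{11}=f_0\int\frac{(\partial_1\varphi)^2}{\varphi}\ge\frac{f_0}{32^3\,\ell}.$$

For $|y_1|\le\ell$, we have $D(y_1,0)\le1/4$. Subadditivity gives $D(y_1,3)\ge2/3-1/4=5/12$. Hence $\varphi(y_1,0)-\varphi(y_1,3)\ge1/9$. The same argument on vertical segments yields

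$$\mathcal I_{22}\ge\frac{2\ell f_0}{243}.$$

The length $\ell$ cancels in the product. Thus $\det\mathcal I\ge c/\det\Sigma$ for an absolute constant $c$, and Lemma 2 gives the upper bound.

For $d\ge3$, take $\Sigma=\operatorname{diag}(1,1,\lambda,\dots,\lambda)$. Theorem 2 and (2) give $R(\mathcal S)\ge c_d(1+\log(1/\lambda))^{-d/2}$, whereas $\sqrt{\det\Sigma}=\lambda^{(d-2)/2}$. The ratio diverges as $\lambda\to0$. □

## H Theorem 5

*Proof.* For the lower bound, use (11) with a matrix attaining $h_*$, and reveal the $s_i$. Put $b=(h_*/N)^{1/(2+p)}$. For $|t|\le b$, the function

$$\theta_t(z)=t\,(1-|z-x|/b)_+$$

is 1-Lipschitz and satisfies $\theta_t(x)=t$. The Kullback–Leibler divergence between the samples under $\theta_t$ and $\theta_0$ is at most

$$C_pNb^p|t|^2/h_*=C_p|t|^2/b^2.$$

By Pinsker's inequality, a valid region satisfies $\mathbb P_0(t\in\mathcal C)\ge(1-\alpha)/2$ for all $|t|\le cb$, where $c=c(p,\alpha)$. Integrating over $t$ gives $\mathbb E_0\operatorname{vol}(\mathcal C)\ge c'b^d$.

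For the upper bound, let $\hat{\mathcal I}$ have eigenvalues $\iota_j$ and orthonormal eigenvectors $v_j$. Put $b_j=(N\iota_j)^{-1/(2+p)}$. Let $\hat\theta_j$ be the estimator (3) with equal weights on the $n_j$ estimation observations within distance $b_j$ of $x$. Set $\hat\theta_j=0$ if there are none.

By (1), the $\iota_j$ lie in a fixed compact subset of $(0,\infty)$. Hence $n_j/(Nb_j^p)$ converges in probability to a positive constant depending only on $p$, and Assumption 3 holds. The bias is at most $b_j$, and $(Nb_j^p\iota_j)^{-1/2}=b_j$. By Lemma 1, there is a constant $C=C(d,p,\alpha)$ such that the box

$$\{t:|v_j^\top(t-\hat\theta_j)|\le Cb_j\text{ for all }j\}$$

has coverage at least $1-\alpha$, uniformly, for large $N$. Its volume is $(2C)^d(N^d\det\hat{\mathcal I})^{-1/(2+p)}$. The proof of Theorem 2 gives $\det\hat{\mathcal I}\ge(3h_*)^{-d}$, which completes the proof. □
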